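# The Cost of a Reliable Stopping Rule When Exact Subgradients Are Not Known to Be Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box returns the value of a convex function and an ε-subgradient, where ε is unknown. Bundle methods for this setting stop with an error bound that contains ε. We determine, up to logarithmic factors, how many calls it takes to remove ε from the bound when the subgradients happen to be exact. The functions are 1-Lipschitz on $\mathbb R^n$ and have a minimizer in the unit ball. For large $n$ and $\delta\le 1/64$, every deterministic method whose output is δ-optimal whenever $\varepsilon\le2\delta$ needs $\Omega(n\min\{n,\delta^{-2}\}/\ln n)$ calls on some instance with $\varepsilon=0$. This is about $n$ times the number that suffices when $\varepsilon=0$ is known. We also construct a randomized method whose output is δ-optimal for every ε and every outcome of its random choices. When ε is zero or sufficiently small, it makes $n\,\mathrm{polylog}(n/\delta)$ calls in expectation. Arithmetic operations are not counted.

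**Keywords:** approximate subgradient, convex programming, lower bound, oracle complexity, stopping rule

## 1. Introduction

We consider the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex, possibly nonsmooth, and accessible only through a black box. In the model of Hintermüller [7], a call at $x$ returns $f(x)$ and a vector $g(x)\in\partial_\varepsilon f(x)$, that is,

$$f(z)\ge f(x)+g(x)^T(z-x)-\varepsilon\quad\text{for all }z\in\mathbb R^n. \tag{2}$$

The value is exact, and the error $\varepsilon\ge0$ is not disclosed. The proximal bundle method of [7] runs without knowing ε, and for $\varepsilon=0$ it is essentially an ordinary bundle method. When it stops at $\hat x$ with tolerance $\varepsilon_s$, it guarantees [7, Lemma 2]

$$f(\hat x)\le f(x)+\varepsilon_s\|x-\hat x\|+\varepsilon_s+\varepsilon\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

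Later bundle methods also admit inexact values [10, 15], and their guarantees again involve the error of the black box. The same holds for the accuracy certificates of [13] in the inexact form given in [5].

A user who does not know ε cannot evaluate (3). Since the values are exact, ε can be removed by ignoring $g$ and running Protasov's derivative-free method [16], at a cost of about $n^2$ calls. One would prefer a method whose stopping rule is right for every ε, and which is about as fast as a first-order method when ε happens to be zero.

We show how far this improvement of (3) is possible for 1-Lipschitz functions with a minimizer in the unit ball. If $\varepsilon=0$ is known, accuracy δ takes $O(\min\{n\ln(2/\delta),\delta^{-2}\})$ calls. Our two results are as follows.

- Let $n$ be large and $\delta\le1/64$. A deterministic method whose output is δ-optimal for all $\varepsilon\le2\delta$ needs $\Omega(n\min\{n,\delta^{-2}\}/\ln n)$ calls on an instance where *every returned vector is a true subgradient* (Theorem 1). This is optimal up to logarithmic factors. The number 2 can be replaced by any constant above 1, and by none below 1.
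- A randomized method can be right for all ε and all random choices, and still make only $n\,\mathrm{polylog}(n/\delta)$ calls in expectation when ε is zero or sufficiently small (Theorem 3). At least $n$ calls are necessary.

The closest earlier result is Kerger's bound $\Omega(n^2/\ln n)$, at accuracy of order $n^{-1/2}$, for deterministic methods that receive values only [9]. Zhang, Zhang, Qi and Lin [18] proved a corresponding bound for randomized methods and a wider range of accuracies. Neither applies to a method that is given true subgradients. For such methods, the only earlier bounds we know are the classical first-order ones [14]. Theorem 1 exceeds those by a factor of nearly $n$, and it contains Kerger's bound as the case of methods that ignore $g$. By Theorem 3, the bound of [18] has no such extension. The cost of certifying an answer has also been studied for nonconvex Lipschitz functions [2].

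Our lower bound takes from [9] the form of the linear pieces, the rule of answering at an upper quantile and passing to a large section, and the use of Urysohn's inequality. The new difficulty is that a true subgradient commits the adversary to a global minorant. We meet it by keeping each uncertainty set alongside all of its sections, and by disclosing centroids. The randomized method is suggested by a fact about polytopes: every point is the midpoint of two points on faces of about half the dimension [3, 4]. We carry out such a splitting for a general convex function, using a nearly linear number of calls.

Section 2 fixes the model and collects standard tools. Section 3 proves the lower bound. Section 4 develops the inner iteration of the randomized method, and Section 5 states and analyzes the whole method.

## 2. Reliable methods

Norms are Euclidean, and $B$ is the closed unit ball of the space at hand. Let $\mathcal F_n$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$ that have a minimizer in $B$. Write $\bar f=\min f$, and call $x$ *δ-optimal* if $f(x)\le\bar f+\delta$. A *black box of error ε* is a map $x\mapsto(f(x),g(x))$ satisfying (2). It is *exact* if $\varepsilon=0$.

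A deterministic method chooses each query in $\mathbb R^n$ as an arbitrary function of the earlier replies. It may stop and output a point $\hat x$. A randomized method is a family of deterministic methods indexed by a random seed. We count only calls to the black box.

A method is *$(\delta,\bar\varepsilon)$-reliable* if any output it produces is δ-optimal, for every seed, every $f\in\mathcal F_n$ and every black box of error $\bar\varepsilon$. It is *δ-reliable* if this holds for all $\bar\varepsilon$. For example, a method that has outputs in $B$ and guarantees (3) without the term ε is $3\varepsilon_s$-reliable. The definition does not require termination, but all the methods in our upper bounds terminate.

We use four known facts.

**(F1)** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume [6].

**(F2)** Let a convex function $R$ on $\mathbb R^d$ vary by at most $V$ on a ball, and let $0<\theta\le V$. With a black box of error ε, the center of gravity method [14] finds a point of the ball whose value is within $\theta+\varepsilon$ of the minimum on the ball. It uses $O(d\ln(2V/\theta))$ calls.

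The usual proof covers $\varepsilon>0$. Shrink the ball towards a minimizer by the factor $\theta/V$. By (F1), some point $y$ of this copy is eventually cut off at a query $x$. Then $g(x)^T(y-x)\ge0$, so $R(x)\le R(y)+\varepsilon$.

**(F3)** Let $z\sim\mathcal N(0,I_d/d)$, and let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. Let $Q\subset\mathbb R^d$ be compact and convex of dimension $k\ge1$, and let Π be the orthogonal projection onto the subspace parallel to $Q$. Urysohn's inequality [17] gives

$$\mathbb E\min_{b\in Q}b^Tz\le-(\operatorname{vol}_kQ/\omega_k)^{1/k}\,\mathbb E\|\Pi z\|.$$

Moreover, a 1-Lipschitz function of $z$ exceeds its mean by $t$ with probability at most $e^{-dt^2/2}$ [11].

**(F4)** For $n\ge2$ and $0<\delta<1$, a deterministic method finds a δ-optimal point of any $f\in\mathcal F_n$ from $O(n^2\ln n\,\ln(2/\delta))$ values [16].

The following elementary bounds serve for comparison. We claim no novelty for them.

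**Lemma 1.** *Let $n\ge2$ and $0<\delta<1$.*

*(a) If $\theta:=\delta-\bar\varepsilon>0$, some deterministic $(\delta,\bar\varepsilon)$-reliable method stops after $O(\min\{n\ln(2/\theta),\theta^{-2}\})$ calls.*

*(b) Some deterministic δ-reliable method stops after $O(n\min\{n\ln n,\delta^{-2}\}\ln(n/\delta))$ calls.*

*(c) If $\bar\varepsilon>\delta$, every $(\delta,\bar\varepsilon)$-reliable method makes at least $n$ calls on $f\equiv0$, $g\equiv0$, for every seed.*

**Proof:** (a) The first bound is (F2). For the second, (2) implies $\|g(x)\|\le1$. Hence $K$ projected subgradient steps on $B$, started at $0$ with step size $K^{-1/2}$, produce a value of at most $\bar f+\bar\varepsilon+K^{-1/2}$.

(b) The first bound follows from (F4). For the second, put $\gamma=\delta/(16\sqrt n)$. We approximate a subgradient at $x$ by treating the coordinates $i=1,\dots,n$ in turn.

Starting at the current point, consider $\lceil2/\gamma\rceil+2$ points with spacing $h_i$ in direction $e_i$. Their consecutive difference quotients are nondecreasing and lie in $[-1,1]$. Bisection finds two consecutive quotients in an interval $[s_i,s_i+\gamma]$, using $O(\ln(1/\gamma))$ values. Move to their common endpoint.

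Choose the $h_i$ so that all moves total at most γ, and the moves after stage $i$ total at most $\gamma h_i$. A subgradient $g$ at the final point then satisfies $|g_i-s_i|\le3\gamma$ and $g\in\partial_{2\gamma}f(x)$. Thus $f(x)-f(z)\le s^T(x-z)+\delta/2$ for $x,z\in B$, and $\|s\|\le2$. So $O(\delta^{-2})$ projected steps along the vectors $-s$ suffice.

(c) Otherwise the queries and the output lie in a hyperplane $u^Tx=b$ with $\|u\|=1$ and $b\ge0$. The same replies are valid, with error $\bar\varepsilon$, for $\max\{u^Tx-b,-\min\{\bar\varepsilon,1\}\}$. This function is minimized at $-u$, and the output is not δ-optimal for it. □

## 3. Resisting black box

We construct one sequence of replies that has two explanations. In the first, all subgradients are exact and the minimum is $0$. In the second, they have error $\bar\varepsilon$ and the minimum is below $-\delta$.

Throughout this section $n$ is large, and

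$$0<\delta\le\frac1{64},\qquad 64\sqrt{\frac{\ln n}{n}}\le\eta\le1,\qquad \bar\varepsilon=(1+\eta)\delta,\qquad N=\left\lfloor\frac{n\min\{\eta n,\delta^{-2}\}}{2^{13}\ln n}\right\rfloor. \tag{4}$$

### 3.1. The replies

Put $m=\lfloor n/2\rfloor$ and $d=n-m$, and write $x=(y,w)\in\mathbb R^m\times\mathbb R^d$. For $1\le i\le m$ and $b\in B\subset\mathbb R^d$, define

$$a_i=\tfrac12\big(e_i-\tfrac1m\mathbf 1\big),\qquad \ell_{i,b}(x)=a_i^Ty+32\delta\,b^Tw.$$

These linear functions are 1-Lipschitz, and $\sum_ia_i=0$.

We maintain a forest. Each node $v$ has a type $i(v)\in\{1,\dots,m\}$ and a compact convex set $P_v\subset B$ with centroid $b_v$. These are fixed when the node is created. The node also has a shrinking set $Q_v$, initially equal to $P_v$. Volumes at $v$ are taken in the affine hull of $P_v$, and a single point has volume 1. We abbreviate $\ell_{i(v),b}$ to $\ell_{v,b}$. Initially there is one root of each type, with $P_v=B$ and $b_v=0$.

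A repeated query receives its earlier reply. A new query $x^t$, with $t\le N$, is treated as follows.

1. *Quantiles.* For each node $v$, let $\theta_v$ be the least θ such that $\{b\in Q_v\mid\ell_{v,b}(x^t)>\theta\}$ has volume at most $\operatorname{vol}Q_v/(4N)$. Choose a node $u$ with the largest $\theta_u$.

2. *Value.* If $b\mapsto\ell_{u,b}(x^t)$ is constant on $Q_u$, put $F_t=\theta_u$ and $v(t)=u$. Otherwise choose $F_t\ge\theta_u$ such that the section $\{b\in Q_u\mid\ell_{u,b}(x^t)=F_t\}$ has volume at least $\operatorname{vol}Q_u/(8N)$ in one dimension less. Create a child $v(t)$ of $u$, of the same type, with this section as $P_{v(t)}$. The node $u$ stays in the forest.

3. *Update.* Replace every $Q_v$ by $\{b\in Q_v\mid\ell_{v,b}(x^t)\le F_t\}$.

4. *Reply.* Return $F_t$ and the gradient $g^t$ of $\ell_{v(t),b_{v(t)}}$.

The section in step 2 exists by Fubini's theorem, because the cap above $\theta_u$ has volume $\operatorname{vol}Q_u/(4N)$ and height at most 2.

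**Lemma 2.** *After at most $N$ queries the following hold.*

*(a) For every node, $\operatorname{vol}Q_v\ge\frac34\operatorname{vol}P_v$ and $b_v\in Q_v$.*

*(b) For every choice of points $c_v\in Q_v$, the function $f_c=\max_v\ell_{v,c_v}$ satisfies $f_c(x^t)=F_t$ for all $t$.*

*(c) The function $f=\max_v\ell_{v,b_v}$ belongs to $\mathcal F_n$ and satisfies $f\ge f(0)=0$. Moreover, $f(x^t)=F_t$ and $g^t\in\partial f(x^t)$ for all $t$.*

**Proof:** (a) For every node that existed before query $t$, we have $F_t\ge\theta_v$. So the update removes at most the fraction $1/(4N)$ of $Q_v$. It removes nothing from a newly created child. This proves the volume bound.

If $b_v\notin Q_v$, some closed half-space containing $b_v$ misses $Q_v$. By (F1), it contains at least the fraction $1/e>1/4$ of $P_v$, a contradiction.

(b) After query $t$, we have $\ell_{v,b}(x^t)\le F_t$ for all $v$ and all $b\in Q_v$, with equality for $v=v(t)$. These relations persist as the sets shrink. Later children inherit the inequalities from their parents.

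(c) By (a), we may take $c_v=b_v$ in (b). The piece with gradient $g^t$ is then active at $x^t$. The roots give $f(x)\ge\max_ia_i^Ty\ge0$. □

### 3.2. The lower bound

Call a node *shallow* if its depth is at most $d/(16\ln n)$, and *deep* otherwise. The sets at shallow nodes are still large, and all of them extend far in one common direction.

**Lemma 3.** *For large $n$, after at most $N$ queries there is $z\in\mathbb R^d$ with $\|z\|\le2$ such that*

$$b_v^Tz\le\frac{\eta}{16}\ \text{ for all }v,\qquad \min_{b\in Q_v}b^Tz\le-\frac12\ \text{ for all shallow }v.$$

**Proof:** If $v$ is a child of $u$, step 2 and Lemma 2(a) give $\operatorname{vol}P_v\ge\operatorname{vol}P_u/(11N)$. Also $\omega_j\ge\omega_{j-1}/j$, since the ball contains a cone over its equatorial section. Let $v$ be shallow, with depth $h$ and dimension $k=d-h$. As $11Nd\le n^4$,

$$\operatorname{vol}Q_v\ge\tfrac34(11N)^{-h}\omega_d\ge\tfrac34n^{-4h}\omega_k\ge\tfrac34e^{-d/4}\omega_k.$$

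Draw $z$ as in (F3). As $n\to\infty$, both $k/d$ and $\mathbb E\|\Pi z\|$ tend to 1, uniformly over the shallow nodes. Since $e^{-1/4}>3/4$, the mean of $\min_{b\in Q_v}b^Tz$ is at most $-3/4$ for large $n$. This minimum is 1-Lipschitz in $z$, so it exceeds $-1/2$ with probability at most $e^{-d/32}$.

For any node, $b_v^Tz>\eta/16$ has probability at most $e^{-d\eta^2/512}\le n^{-4}$. Finally, $\|z\|>2$ has probability at most $e^{-d/2}$. There are at most $m+N\le2n^2$ nodes, so these probabilities sum to less than 1 for large $n$. □

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and parameters as in (4). For every deterministic $(\delta,\bar\varepsilon)$-reliable method, there are a piecewise linear $f\in\mathcal F_n$, minimized at the origin, and an exact black box for $f$ on which the method makes at least*

$$\left\lfloor\frac{n\min\{\eta n,\delta^{-2}\}}{2^{13}\ln n}\right\rfloor$$

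*calls.*

**Proof:** Run the method against the replies of Section 3.1. If it makes $N$ calls, Lemma 2(c) supplies the instance, with arbitrary subgradients at the points not queried.

Suppose instead that it stops earlier with output $\hat x$. Treat $\hat x$ as one more query, and take $f$ and $z$ from Lemmas 2 and 3. We construct a second instance on which $\hat x$ is not δ-optimal.

Let $D$ be the set of types that have a deep node. Each query creates at most one node, and each type in $D$ accounts for more than $d/(16\ln n)$ created nodes. Hence

$$|D|\le\frac{32N\ln n}{n}\le\frac{\min\{\eta n,\delta^{-2}\}}{256}.$$

Let $\mathbf 1_D$ be the indicator vector of $D$, and put $x^*=(y^*,w^*)=(-8\delta\mathbf 1_D,\,z/4)$. Both components have norm at most $1/2$, so $x^*\in B$. Since $4|D|/m\le\eta/4$,

$$a_i^Ty^*\le\frac{\eta\delta}4\ \text{ for all }i,\qquad a_i^Ty^*\le\frac{\eta\delta}4-4\delta\ \text{ for }i\in D.$$

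Moreover, $32\delta\,b_v^Tw^*\le\eta\delta/2$ for every node.

At a deep node put $c_v=b_v$. At a shallow node choose $c_v\in Q_v$ with $c_v^Tz\le-1/2$, so that $32\delta\,c_v^Tw^*\le-4\delta$. The type of every deep node lies in $D$. Therefore

$$f(x^*)\le\tfrac34\eta\delta,\qquad f_c(x^*)\le\tfrac34\eta\delta-4\delta. \tag{5}$$

Now define

$$\tilde f=\max\{f_c,\ f-\bar\varepsilon,\ -(1+\eta/4)\delta\}.$$

By (5), $\tilde f$ attains its minimum $-(1+\eta/4)\delta$ at $x^*$, so $\tilde f\in\mathcal F_n$. By Lemma 2, $\tilde f(x^t)=F_t\ge0$ for all $t$, and

$$\tilde f(x)\ge f(x)-\bar\varepsilon\ge\tilde f(x^t)+(g^t)^T(x-x^t)-\bar\varepsilon\quad\text{for all }x\in\mathbb R^n.$$

Thus the replies extend to a black box of error $\bar\varepsilon$ for $\tilde f$. On this black box the method again outputs $\hat x$. But $\tilde f(\hat x)\ge0>\min\tilde f+\delta$, which contradicts reliability. □

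*Remark 1.* The origin is already optimal in Theorem 1, so the cost lies entirely in justifying the decision to stop. By Lemma 1(a), this cost disappears if the method is told that $\varepsilon\le(1-\eta)\delta$ for a fixed $\eta>0$.

## 4. Inner iteration

We turn to the randomized method. To verify that a function is almost nonnegative, it looks for two approximate affine minorants with nearly opposite slopes. Each should nearly touch the function on a disc of half the dimension. Values at the vertices of a simplex control the directions along such a disc. What remains for each minorant is a problem of the same kind in the orthogonal directions. This section finds one such minorant.

Fix $n\ge2$ and let $d\le n$. Call a pair $(\varphi,\alpha)$ *admissible* if $0<\alpha\le1/8$ and $\varphi:\mathbb R^d\to\mathbb R$ is convex with

$$\varphi(0)=0,\qquad\varphi\ge-\alpha\text{ on }\mathbb R^d,\qquad\varphi\text{ 1-Lipschitz on }4B.$$

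For any pair, admissible or not, we put $\Phi=\varphi+\alpha\|\cdot\|^2$ and

$$\alpha'=\frac{\alpha}{128n},\qquad\gamma=\frac{\alpha'}{16n^3},\qquad\tau=\gamma^9,\qquad\lambda=\frac{\tau}{16},\qquad\rho=\frac{\tau}{\alpha'}. \tag{6}$$

A *patch* is a triple $(o,q,U)$, where $o,q\in\mathbb R^d$ and $U$ is a subspace of dimension $k=\lfloor d/2\rfloor$. With it we associate the convex function

$$H(x)=\frac{\Phi(o+\rho x)-\Phi(o)-\rho\,q^Tx}{5\rho}. \tag{7}$$

The patch is *flat* if $\|o\|\le3$, $H\le\alpha'$ on $B\cap U$, and $(H|_{U^\perp},\alpha')$ is admissible. A black box of error ε for φ yields one of error $\varepsilon/(5\rho)$ for $H|_{U^\perp}$.

For the rest of this section, $(\varphi,\alpha)$ is admissible and $d\ge2$. Then Φ is 2-Lipschitz on $4B$. The slopes will come from the finite, convex and even function

$$G(c)=\min_y\{\Phi(y+c)+\Phi(y)\}.$$

Its Moreau–Yosida regularization at $c$ is the minimum of

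$$R_c(y,y')=\Phi(y)+\Phi(y')+\frac1{2\lambda}\|c-y+y'\|^2.$$

Let $(y_+,y_-)$ be the unique minimizer. The gradient of the regularization is $p(c)=(c-y_++y_-)/\lambda$. It is $1/\lambda$-Lipschitz [8], and it is odd because $G$ is even.

**Lemma 4.** *Let $\|c\|\le\alpha$ and $p=p(c)$. Then $\|(y_+,y_-)\|\le7/4$, $\|p\|\le2$, and $sp\in\partial\Phi(y_s)$ for $s=\pm1$. The minorants $l_s(y)=\Phi(y_s)+sp^T(y-y_s)$ of Φ satisfy $l_++l_-\ge-4\alpha$ everywhere.*

**Proof:** The first bound follows from

$$\alpha\|(y_+,y_-)\|^2-2\alpha\le R_c(y_+,y_-)\le R_c(c,0)\le\alpha+\alpha^3.$$

The inclusions are the optimality conditions for $R_c$, and they imply $\|p\|\le2$. Finally,

$$l_++l_-=\Phi(y_+)+\Phi(y_-)-p^Tc+\lambda\|p\|^2\ge-4\alpha.\qquad\square$$

Call $c$ *singular* if $\partial_{4\tau}G(c)$ contains a two-dimensional disc of radius γ whose center has norm at most 3. The next lemma is a quantitative form of the classical fact that two-dimensional subdifferentials occur only in codimension two [1].

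**Lemma 5.** *A vector $c\sim\mathcal N(0,\gamma^2I_d)$ is singular with probability at most $1600\,d^6\tau^2/\gamma^6$.*

**Proof:** Put $r=\gamma/d$. By the Cauchy–Binet formula, a $d\times2$ matrix with orthonormal columns has a $2\times2$ submatrix whose determinant is at least $1/d$ in absolute value. Both singular values of this submatrix are at most 1, and hence at least $1/d$. So the projection of a disc of radius γ onto some coordinate plane contains a concentric disc of radius $r$. The projected vectors are $4\tau$-subgradients of the restriction of $G$ to the parallel plane through $c$.

Fix a coordinate plane and the other $d-2$ coordinates of $c$, and call the restriction $G_0$. Let $Z$ be the closed set of points $u\in\mathbb R^2$ such that $q+rB\subset\partial_{4\tau}G_0(u)$ for some $q$ with $\|q\|\le3$. For two such pairs $(u,q)$ and $(u',q')$, adding the approximate subgradient inequalities gives

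$$2r\|u-u'\|\le(q-q')^T(u-u')+8\tau.$$

Thus $\|q-q'\|\le r$ implies $\|u-u'\|\le8\tau/r$.

The square $[-3,3]^2$ is covered by at most $100/r^2$ sets of diameter at most $r$. Hence $Z$ has area at most $6400\pi\tau^2/r^4$. Multiply by the density bound $1/(2\pi\gamma^2)$, integrate over the other coordinates, and sum over fewer than $d^2/2$ planes. □

We also need the shape of a level set. The following procedure combines Lenstra's exchange of simplex vertices [12] with shallow cuts [14], so that every call makes progress.

**Lemma 6.** *Let $h$ be convex on $\mathbb R^d$ and 5-Lipschitz on $z+B$, with $h(z)=0$ and $S:=\{h\le\tau\}\subset z+B$. With $O(d\ln(d/\tau))$ calls to a black box of error τ for $h$, one can find a point $o$ and a matrix $A$ such that*

$$o+AB\subset\{h\le2\tau\}\cap(z+B),\qquad S\subset o+8d^3AB.$$

**Proof:** We maintain a convex body $P$ with $S\subset P\subset z+B$, and a simplex $\Delta\subset\{h\le2\tau\}\cap(z+B)$. Initially $P=z+B$, and Δ is a regular simplex inscribed in $z+(\tau/5)B\subset S$. Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates with respect to Δ.

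Suppose $|\beta_j(v)|>4d+2$ for some $v\in P$ and some $j$. Let $u$ be the centroid of $P$, and put $u'=(du+v)/(d+1)$. Since $v=(d+1)u'-du$, some $y\in\{u,u'\}$ has $|\beta_j(y)|>2$. Call the black box at $y$.

If $h(y)\le2\tau$, replace the $j$th vertex of Δ by $y$. This more than doubles $\operatorname{vol}\Delta$.

If $h(y)>2\tau$, then (2) gives $g(y)^T(x-y)<0$ for all $x\in S$. Replace $P$ by $\{x\in P\mid g(y)^T(x-y)\le0\}$. The point $u'$ is the centroid of $(dP+v)/(d+1)\subset P$, which has at least $1/e$ of the volume of $P$. By (F1), for either choice of $y$ the cut removes at least the fraction $e^{-2}$ of $P$.

Both bodies lie in $z+B$, and both have at least the volume of a ball of radius $\tau/(5d)$. So the process ends after $O(d\ln(d/\tau))$ calls.

At the end, write $\Delta=o+A\Delta_0$, where $\Delta_0$ is a regular simplex centered at $0$ with inradius 1. Its vertices have norm $d$. Every point of $P$ therefore has the form $o+Ax$ with $\|x\|\le(d+1)(4d+2)d\le8d^3$. □

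The *inner iteration at $c$* consists of the three steps in the next proof.

**Theorem 2.** *Let $(\varphi,\alpha)$ be admissible with $2\le d\le n$, and let the black box for φ have error at most $\lambda^6$. Suppose that $\|c\|\le\alpha$ and $c$ is not singular. Then the inner iteration at $c$ uses $O(d\ln(1/\lambda))$ calls and returns a sign $s$ and a flat patch $(o,q,U)$ with $\|q-sp(c)\|\le2\lambda$.*

**Proof:** i. *Slope.* Apply (F2) to $R_c$ on the ball of radius 2 in $\mathbb R^{2d}$, where it varies by $O(1/\lambda)$. Each evaluation takes two calls and has error at most $2\lambda^6\le\alpha\lambda^4/2$. So we obtain a point $(\hat y_+,\hat y_-)$ whose value is within $\alpha\lambda^4$ of the minimum. By strong convexity, it lies within $\lambda^2$ of $(y_+,y_-)$. Put

$$\hat p=(c-\hat y_++\hat y_-)/\lambda,\qquad z_-=\hat y_-,\qquad z_+=\hat y_-+c.$$

Then $\|\hat p-p(c)\|\le2\lambda$ and $\|z_s-y_s\|\le3\lambda$. In particular, $\|\hat p\|\le3$ and $\|z_s\|\le2$.

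ii. *Level sets.* For $s=\pm1$, define

$$h_s(y)=\Phi(y)-\Phi(z_s)-s\hat p^T(y-z_s),\qquad S_s=\{h_s\le\tau\}.$$

The function $h_s$ vanishes at $z_s$ and is 5-Lipschitz on $4B$, so $h_s(y_s)\ge-15\lambda$. Strong convexity and $sp(c)\in\partial\Phi(y_s)$ give

$$h_s(y)\ge-15\lambda-2\lambda\|y-y_s\|+\alpha\|y-y_s\|^2\ge-\tau\quad\text{for all }y. \tag{8}$$

If $\|y-z_s\|\ge1$, then $\|y-y_s\|\ge1/2$, and the middle expression is at least $\alpha/4-\tau>\tau$. Thus $S_s\subset z_s+B$. Apply Lemma 6 to both functions, obtaining $(o_s,A_s)$.

iii. *Selection.* We claim that $A_+$ or $A_-$ has at least $k=\lfloor d/2\rfloor$ singular values of size at least ρ.

Suppose not, and consider the left singular vectors of both matrices that belong to singular values of size at least ρ. Their orthogonal complement $E$ has dimension at least $d-2(k-1)\ge2$. For $u\in E\cap B$ we have $\|A_s^Tu\|\le\rho$, and therefore

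$$|u^T(y-z_s)|\le16n^3\rho=\tau/\gamma\quad\text{for }y\in S_s.$$

It follows that

$$h_s(y)\ge\gamma|u^T(y-z_s)|-2\tau\quad\text{for all }y. \tag{9}$$

For $y\in S_s$, this is a consequence of (8). For $y\notin S_s$, convexity puts $z_s+(\tau/h_s(y))(y-z_s)$ in $S_s$, which gives (9) even without the term $-2\tau$.

Add (9) for $h_+$ at $y+c'$ and for $h_-$ at $y$. Since $z_+-z_-=c$,

$$\Phi(y+c')+\Phi(y)\ge\Phi(z_+)+\Phi(z_-)+(\hat p+\gamma u)^T(c'-c)-4\tau.$$

Minimize over $y$ and use $\Phi(z_+)+\Phi(z_-)\ge G(c)$. We obtain $\hat p+\gamma u\in\partial_{4\tau}G(c)$ for all $u\in E\cap B$. So $c$ is singular, a contradiction.

Choose $s$ as in the claim, and let $U$ be spanned by the $k$ leading left singular vectors of $A_s$. Return $s$ and the patch $(o_s,s\hat p,U)$.

For this patch, $H(x)=(h_s(o_s+\rho x)-h_s(o_s))/(5\rho)$. We have $h_s\ge-\tau$ everywhere, and $h_s\le2\tau$ on $o_s+\rho(B\cap U)\subset o_s+A_sB$. Since $\alpha'=\tau/\rho$, this gives $H\ge-\alpha'$ everywhere and $H\le\alpha'$ on $B\cap U$. Finally, $\|o_s\|\le3$ and $4\rho\le1$, so $H$ is 1-Lipschitz on $4B$. Hence the patch is flat. □

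## 5. Algorithm and complexity analysis

The returned vectors are used only to propose patches. Acceptance depends on inequalities that are checked with function values.

### 5.1. The algorithm

In the following procedure, each inner iteration is cut off at the number of calls allowed by Theorem 2. The procedure rejects if this happens, or if a prescribed step cannot be carried out.

**Algorithm 1** (VERIFY$(\varphi,\alpha)$). *The input is a convex function φ on $\mathbb R^d$, with $d\le n$, and a number $\alpha\in(0,1/8]$. The parameters are those of (6).*

1. *Dimension one.* If $d=1$, minimize Φ over $\alpha\mathbb Z\cap[-1,1]$ by bisection on consecutive differences, and call the result $y_0$. Accept if
$$\Phi(y_0)\ge-\alpha\quad\text{and}\quad0\le\Phi(y_0\pm\alpha)-\Phi(y_0)\le2\alpha$$
for both signs, and reject otherwise. The remaining steps concern $d\ge2$.

2. *Random path.* Draw independent $\xi,\xi'\sim\mathcal N(0,\gamma^2I_d)$. Put $M=\lceil1/(\gamma\lambda)\rceil$ and
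$$c_j=\cos(\pi j/M)\,\xi+\sin(\pi j/M)\,\xi',\qquad 0\le j\le M.$$

3. *Bisection.* Run the inner iteration at $c_0$. Assign to index $M$ the same patch and the opposite sign. Bisect the index range, running the inner iteration at each midpoint, until two consecutive indices have opposite signs. Denote their patches by $(o_i,q_i,U_i)$ and the associated functions (7) by $H_i$, for $i=1,2$.

4. *Tests.* Put $L_i(y)=\Phi(o_i)+q_i^T(y-o_i)$. Reject unless both of the following hold.

   T(1) For $i=1,2$, we have $\|o_i\|\le3$, and $H_i\le\alpha'$ at the vertices of a regular simplex inscribed in $B\cap U_i$.

   T(2) The affine function $\frac12(L_1+L_2)$ is at least $-2\alpha-8\gamma$ on $B$.

5. *Recursion.* Accept if VERIFY$(H_i|_{U_i^\perp},\alpha')$ accepts for $i=1,2$. Otherwise reject.

**Algorithm 2.** *The input is a black box for $f\in\mathcal F_n$ and an accuracy $\delta\in(0,1)$.*

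1. *Candidate.* Run the method of (F2) on $B$ with $\theta=\delta/8$, obtaining $\hat x\in B$. Put $\varphi(y)=\frac12\big(f(\hat x+2y)-f(\hat x)\big)$.

2. *Verification.* Repeat VERIFY$(\varphi,\delta/8)$ with fresh random vectors until it accepts. Then output $\hat x$.

3. *Safeguard.* Alternate the calls of steps 1 and 2 with those of the method in (F4). If that method finishes first, stop with its output.

### 5.2. Complexity analysis

We first show that acceptance is always justified. This requires no assumption on the returned vectors or on the random choices.

**Lemma 7.** *If φ is convex and VERIFY$(\varphi,\alpha)$ accepts, then $\varphi\ge-4\alpha$ on $B$.*

**Proof:** It suffices to prove $\Phi\ge-3\alpha$ on $B$. We use induction on $d$.

Let $d=1$. By convexity and the test in step 1, $\Phi\ge\Phi(y_0)$ outside $(y_0-\alpha,y_0+\alpha)$. On either half of this interval, extending the chord over the other half gives $\Phi\ge\Phi(y_0)-2\alpha\ge-3\alpha$.

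Let $d\ge2$. By induction, $H_i\ge-4\alpha'$ on $B\cap U_i^\perp$. The simplex in T(1) has inradius $1/k$, so $H_i\le\alpha'$ on $(B/d)\cap U_i$.

Write $x\ne0$ as $u+w$ with $u\in U_i$ and $w\in U_i^\perp$. Put

$$t=\frac1{1+d\|x\|},\qquad u'=-\frac{u}{d\|x\|}.$$

Then $tx+(1-t)u'=tw\in B\cap U_i^\perp$, and convexity gives $-4\alpha'\le tH_i(x)+\alpha'$. Hence $H_i(x)\ge-5\alpha'(1+d\|x\|)$, which also holds at $x=0$.

For $y\in B$ we have $\|y-o_i\|\le4$, so (7) yields

$$\Phi(y)\ge L_i(y)-25\alpha'(\rho+4d)\ge L_i(y)-\tfrac{125}{128}\alpha.$$

Average over $i$, and use T(2) together with $8\gamma\le\alpha/256$. This gives $\Phi(y)\ge-3\alpha$. □

**Lemma 8.** *Let $(\varphi,\alpha)$ be admissible, with a black box of error at most $\lambda^6$. If $d=1$, VERIFY accepts. If $d\ge2$, then with probability at least $1-1/(8n)$ it reaches step 5 with two flat patches.*

**Proof:** Let $d=1$. Since $\Phi(y)>0=\Phi(0)$ for $|y|>1$, the point $y_0$ minimizes Φ on all of $\alpha\mathbb Z$. The test holds because $\Phi\ge-\alpha$ and Φ is 2-Lipschitz on $[-4,4]$.

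Let $d\ge2$. By Markov's inequality, $\|\xi\|^2+\|\xi'\|^2>\alpha^2$ has probability at most $2d\gamma^2/\alpha^2\le1/(16n)$. Each $c_j$ has law $\mathcal N(0,\gamma^2I_d)$, and $M\le32/(\gamma\tau)$. By Lemma 5, the probability that one of $c_0,\dots,c_{M-1}$ is singular is at most

$$\frac{32}{\gamma\tau}\cdot\frac{1600\,n^6\tau^2}{\gamma^6}=51200\,n^6\gamma^2\le\frac1{16n}.$$

Assume that neither event occurs. Then $\|c_j\|\le\alpha$ and $\|c_{j+1}-c_j\|\le\pi\alpha/M\le\gamma\lambda$ for all $j$. Theorem 2 applies to every inner iteration in step 3. Its conclusion also holds for the sign and patch assigned to index $M$, because $c_M=-c_0$ and $p$ is odd. So both final patches are flat, and T(1) holds.

Let $j$ and $j+1$ be the final indices, with signs $s_1=-s_2$, and put $p=p(c_j)$. Since $\|p(c_{j+1})-p\|\le\gamma$, we have $\|q_i-s_ip\|\le\gamma+2\lambda\le2\gamma$. Take the minorants $l_\pm$ of Lemma 4 at $c_j$. For $y\in B$,

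$$L_i(y)\ge l_{s_i}(o_i)+q_i^T(y-o_i)\ge l_{s_i}(y)-8\gamma.$$

Now $l_++l_-\ge-4\alpha$ gives T(2). □

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\delta<1$, $f\in\mathcal F_n$, and $\Lambda=\ln(1/\delta)+\ln^2n$.*

*(a) For every black box and every seed, Algorithm 2 stops with a δ-optimal point after $O(n^2\ln n\,\ln(2/\delta))$ calls.*

*(b) If the black box has error $\varepsilon\le\exp(-C\Lambda\ln n)$, and in particular if it is exact, the expected number of calls is $O(n\Lambda^2\ln n)$.*

**Proof:** (a) The bound on the number of calls, and the correctness of an output in step 3, follow from (F4). If step 2 produces the output, Lemma 7 gives $f\ge f(\hat x)-\delta$ on $\hat x+2B$. This ball contains $B$, and hence a minimizer.

(b) At depth $l$ of the recursion, the dimension is $d_l=\lceil n/2^l\rceil$ and the tolerance is $\alpha_l=(\delta/8)(128n)^{-l}$. The depth is at most $\lceil\log_2n\rceil$. By (6), the numbers $\ln(1/\lambda)$, $\ln(1/\rho)$ and $\ln M$ are therefore $O(\Lambda)$ at every depth.

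One invocation at depth $l$ makes $O(d_l\Lambda^2)$ calls outside its recursive step. There are at most $2^l$ such invocations, and $2^ld_l\le3n$. So a complete attempt in step 2 costs $O(n\Lambda^2\ln n)$ calls, whether or not it accepts.

Each level multiplies the error of the black box by $1/(5\rho)=e^{O(\Lambda)}$. For $C$ large enough, the error in every invocation is thus at most the corresponding $\lambda^6$, and also $\varepsilon\le\delta/8$. By (F2), $f(\hat x)\le\bar f+\delta/4$, so the initial pair $(\varphi,\delta/8)$ is admissible.

Each invocation draws its random vectors after its input has been determined. Conditional on an admissible input, Lemma 8 shows that it passes its tests and produces admissible inputs for the recursion, except with probability $1/(8n)$. Fewer than $2n$ invocations have dimension at least two. So every attempt accepts with probability at least $3/4$, and the expected number of attempts is at most $4/3$.

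Step 1 costs $O(n\Lambda)$ calls, and the safeguard changes the total by a constant factor. □

### 5.3. Exact black boxes

Table 1 combines the results for $n\ge n_0$ and $\delta\le1/64$. The black box is exact in all three rows. The rows differ in the errors that the method must allow for, and in whether it may randomize.

*Table 1.* Worst-case number of calls on exact black boxes for $\mathcal F_n$, up to factors polylogarithmic in $n/\delta$.

| Method | Calls | Source |
|---|---|---|
| Deterministic, reliable for $\varepsilon\le\delta/2$ | at most $\min\{n,\delta^{-2}\}$ | Lemma 1(a) |
| Deterministic, reliable for $\varepsilon\le2\delta$ or for all ε | $n\min\{n,\delta^{-2}\}$ | Theorem 1, Lemma 1(b) |
| Randomized, reliable for $\varepsilon\le2\delta$ or for all ε | $n$, in expectation | Theorem 3, Lemma 1(c) |

Thus every deterministic way of removing ε from the guarantee of [7] costs a factor of nearly $n$ on some error-free instance. For polynomially small $\delta\le n^{-1/2}$, randomization reduces this factor to a polylogarithmic one without any chance of a wrong answer.

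Algorithm 2 uses exact centroids and very fine tolerances, and we do not propose it as a numerical method. We also leave open how many calls a δ-reliable randomized method needs when ε lies between the threshold of Theorem 3(b) and δ.
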